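# *The Cost of Being Rare:* Adaptive Optimizers Learn Every Group of Mass $p$ from $\tilde O(1/p)$ Samples, While SGD Needs $p^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the choice of optimizer affects the amount of training that a small group needs. We first construct a two-dimensional logistic regression problem with a minority of mass $p$ and an exactly fair Bayes classifier. Until it has used $\Omega(p^{-3/2})$ samples, SGD either fits the majority poorly or reverses the Bayes decision for every member of the minority. This holds for all bounded step sizes and all batch sizes, even if chosen adaptively, and for any fixed momentum and any averaging. We then prove that the last iterate of projected RMSProp or Adam with memory $n$ has excess loss $\tilde O(1/\sqrt{pn})$ on all groups of mass $p$ at once, without group labels. Averaging gives the optimal rate $\tilde O(1/(pn))$. These bounds are polynomial in the dimension and do not involve the smallest Hessian eigenvalue. They hold globally for logistic regression and locally for smooth identifiable networks of any depth. Diagonal preconditioning needs a well-conditioned feature correlation matrix, and full-matrix preconditioning does not. Both exponents, $3/2$ and $1$, are sharp.

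## 1 Introduction

A classifier can be accurate on average and still fail on a small part of the population. Most remedies need to know who belongs to that part. The optimizer is present in every training run and uses no such information, so its effect on small groups is of direct practical interest.

Kolahdouzi, Gunes and Etemad [1] found that RMSProp and Adam train fairer models than SGD at similar accuracy. The gap grew with imbalance, and it survived tuning and the addition of momentum. Their theory does not yet explain this. In their solvable example the two optimizers have stationary laws with the same mean, and their general theorems compare bounds on a single update. The main question is therefore still open:

<p align="center"><i>Do adaptive optimizers give the trained model a fairness guarantee that tuning SGD cannot reproduce?</i></p>

We show that they do, and we find the size of the advantage. We study models in which one parameter is optimal for everyone, so any excess loss on a group is caused by training. Table 1 summarizes the answer.

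**Table 1.** Worst-case number of samples needed to reach excess loss $\varepsilon$ on every group of mass at least $p$. The constants $d,M,\kappa$ of Section 3.1, the momentum, and the cap on SGD's step size are held fixed.

| Method | Samples |
|---|---|
| SGD, best schedule and averaging | $\tilde\Theta((p\varepsilon)^{-3/2})$ |
| RMSProp or Adam, last iterate | $\tilde O(p^{-1}\varepsilon^{-2})$ |
| RMSProp or Adam, averaged | $\tilde\Theta((p\varepsilon)^{-1})$ |
| Any method, even with group labels | $\Omega((p\varepsilon)^{-1})$ |

SGD needs large steps to follow the weak gradient of a minority. Large steps make the majority's parameters fluctuate, and the nonlinearity of the model turns these fluctuations into a steady force against the minority. Adaptive methods avoid the conflict by taking smaller steps in frequently updated directions.

Our contributions are as follows. **(1)** We prove a lower bound for SGD that allows adaptive tuning and yields constant gaps in equal opportunity, equalized odds and demographic parity (Theorem 1, Corollary 1). **(2)** We prove a guarantee for discrete, stochastic RMSProp and Adam that covers all groups simultaneously (Theorem 2). **(3)** We show that both exponents are sharp (Theorem 3). **(4)** We show that the guarantee for diagonal methods depends on the choice of coordinates (Section 4).

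## 2 Related work

**Group fairness.** Equalized odds and equal opportunity were introduced in [2]. Liu, Simchowitz and Hardt [3] bound group calibration error by the population excess risk. Hashimoto et al. [4] protect unknown groups by changing the objective so that it controls a second moment of the loss. We use the same link between second moments and groups, and show that RMSProp provides the control with the objective unchanged. For kernel least squares, Ma, Pathak and Wainwright [5] obtain optimal rates under bounded covariate shift with a regularizer tuned to the shift.

The closest theoretical comparisons of optimizers are [6, 7]. They bound the time that deterministic flows spend in a region dominated by the majority. As [7] notes, leaving that region need not mean that the true minority is learned. Sign descent is also known to outperform gradient descent under heavy-tailed class imbalance [8, 9]. Our separation concerns the stochastic algorithms and counts samples. Its cause is gradient noise, which those deterministic analyses omit.

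**Optimization algorithms.** The benefit of adaptivity for rare features goes back to AdaGrad [10], from which RMSProp [11] and Adam [12] descend. Our hyperparameter scaling follows [13]. A long memory matters, since with fixed $\beta_2$ these methods have biased fixed points [14], especially for rare events [15].

For least squares, averaged SGD has excess risk $O(1/n)$ regardless of conditioning [16], so ill-conditioning alone does not explain our lower bound. For logistic regression, Newton-type methods attain this rate up to logarithms [16, 17], while the fast rate for SGD in [18] depends on the smallest Hessian eigenvalue. Averaging with a changing preconditioner is studied asymptotically in [19]. To our knowledge, two consequences of our theorems are new even apart from fairness. Averaged Adam attains $\tilde O(1/n)$ independently of that eigenvalue, and the best such rate for SGD with bounded steps is $\tilde\Theta(n^{-2/3})$.

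The drift that noise induces in SGD is well known [20, 21]. We turn it into a lower bound for all bounded schedules. Our upper bound subtracts a linearized noise process, as in [16, 22], and builds that process by freezing coefficients, as in Levi's parametrix method for parabolic equations.

## 3 Method

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|h\|_A^2=h^\top Ah$. The symbol $\mathbb E_t$ denotes expectation given everything before batch $t$ is drawn.

**Model and groups.** A model with parameter $w\in\mathcal W\subseteq\mathbb R^d$ outputs a logit $f_w(x)$. With $\sigma$ the sigmoid, labels $y\in\{0,1\}$ satisfy $\mathbb P(y=1\mid x)=\sigma(f_{w^*}(x))$. The objective is
$$\mathcal L(w)=\mathbb E\big[\log(1+e^{f_w(x)})-yf_w(x)\big].$$
The excess loss $R_w(x)$ of an individual is the Kullback–Leibler divergence between the true and predicted label distributions. It satisfies
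$$2\big(\sigma(f_w(x))-\sigma(f_{w^*}(x))\big)^2\le R_w(x)\le\tfrac18\big(f_w(x)-f_{w^*}(x)\big)^2.\tag{1}$$
A *group* is any event $G$ of probability $p_G>0$, possibly defined by unobserved attributes. Its excess loss is $\mathcal R_G(w)=\mathbb E[R_w(x)\mid G]$.

**Assumption 1.** There are a number $M\ge1$ and positive semidefinite matrices $\Gamma(x)$ of trace at most $1$, with mean $\Sigma$, such that:

- (a) $\mathcal W$ is closed and convex, and lies between the balls of radii $1/M$ and $M$ around $w^*$.
- (b) On $\mathcal W$, $|\nabla^kf_w(x)[h_1,\dots,h_k]|\le M\prod_i\|h_i\|_{\Gamma(x)}$ for $k=1,2,3$.
- (c) On $\mathcal W$, both $\nabla^2\mathcal L(w)$ and $F(w)=\mathbb E[\sigma'(f_{w^*})\nabla f_w\nabla f_w^\top]$ are $\succeq\Sigma/M$.

The eigenvalues of $\Sigma$ may be arbitrarily small, so features may be arbitrarily rare. There are two main examples.

*Logistic regression.* Let $f_w(x)=w^\top x$ with any distribution of bounded features, and take $\Gamma(x)$ proportional to $xx^\top$. The assumption holds on any compact convex $\mathcal W$ with $w^*$ in its interior. The constant $M$ depends only on $\mathcal W$, $w^*$ and the feature bound. It is exponential in the largest possible logit.

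*Smooth networks.* A fully connected network with $C^3$ activations and inputs in $[-1,1]$ has the form $f_w(x)=\Xi(\phi(x)\odot w)$. Here $\phi_j(x)$ is the input multiplied by $w_j$ if $w_j$ is a first-layer weight, and is $1$ otherwise. So (b) holds on the unit ball around $w^*$ with $\Gamma(x)=\operatorname{diag}(\phi(x)^2)/d$ and some constant $M_0\ge1$. Suppose the Fisher information satisfies $F(w^*)=\nabla^2\mathcal L(w^*)\succeq\Sigma/M_0$. By the chain rule, both matrices in (c) differ from it by at most $5M_0^3|w-w^*|\Sigma$. The assumption therefore holds with $M=10M_0^4$ on the ball of radius $1/M$.

**Optimization algorithms.** Let $g_t$ be the mean gradient at $w_t$ over a batch of fresh i.i.d. samples. SGD with momentum is
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\eta_tg_t,\qquad w_{t+1}=\Pi(w_t-m_t),\tag{2}$$
where $m_0=0$ and $\Pi$ is the Euclidean projection onto $\mathcal W$. The adaptive methods with memory $n$ use $\beta_2=1-1/n$, $m_0=0$, $V_0=0$, and
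$$\begin{aligned}m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,&V_t&=\beta_2V_{t-1}+(1-\beta_2)\mathcal P(g_tg_t^\top),\\ J_t&=\chi_t(V_t+I/n)^{1/2},&w_{t+1}&=\Pi_{J_t}(w_t-\eta J_t^{-1}m_t).\end{aligned}\tag{3}$$
RMSProp has $\beta_1=0$ and $\chi_t=1$. Adam has the bias correction $\chi_t=(1-\beta_1^t)/\sqrt{1-\beta_2^t}$. In both, the stabilizer $1/n$ is inside the square root. The map $\mathcal P$ keeps the diagonal for the usual methods and is the identity for their full-matrix versions. The projection $\Pi_{J_t}$ is taken in the norm $\|\cdot\|_{J_t}$. For a box and diagonal $J_t$, it clips each coordinate.

Let $\kappa\ge1$ satisfy $\mathcal P(\Sigma)\preceq\kappa\Sigma$. We can take $\kappa=1$ for the full-matrix methods and in the network example. For diagonal methods in logistic regression, $1/\kappa$ is the smallest eigenvalue of the uncentered correlation matrix of the features. Thus $\kappa$ measures collinearity and is unaffected by the scale of any feature.

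### 3.2 Two-subgroup analysis of SGD

Define a population $\mathcal D_p$ with a minority $G_1$ of mass $p$ and a majority $G_0$. Independently of the group and of each other, draw $k$ uniformly from $\{1,2\}$ and a sign $s$ with $\mathbb P(s=1)=2/3$. Let $\ell=\log3$, $\psi_1=24/25$ and $\psi_2=-1$. Use logistic regression with
$$x=\begin{cases}s\,(\sqrt p\,\psi_k,\ k-\sqrt p\,\psi_k)&\text{on }G_0,\\ s\,(2k,\ -k)&\text{on }G_1,\end{cases}\qquad w^*=(\ell,\ell).$$
The true logit is $sk\ell$ in both groups. Hence the Bayes classifier, which predicts $1$ when $s=1$, satisfies equalized odds and demographic parity exactly.

Write $w=(u,r)$, and use superscripts for these two coordinates. The majority mainly determines $r$, while the minority needs $u$ to grow. The next lemma shows that an error in $r$ of either sign pushes $u$ down.

**Lemma 1.** *Fix a bound on $|u|$, and let $\omega=\min\{(r-\ell)^2,1\}$. There are $c_1,C>0$ such that, for all small $p$, all $r\in\mathbb R$, and the gradient $g$ on a batch of any size $b$,*
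$$\partial_u\mathcal L\ge c_1\sqrt p\,\omega-Cp,\quad|\partial_r\mathcal L|\le C(\sqrt\omega+\sqrt p),\quad\operatorname{Var}g^u\le\frac{17p}b,\quad\operatorname{Var}g^r\ge\frac{c_1}b.$$

*Proof.* See Appendix A.

**Theorem 1.** *Fix $\bar\eta\ge1$ and $\beta_1\in[0,1)$. There are $c,p_0,B_0>0$ such that the following holds for $p\le p_0$ and $B_0\le B\le\infty$. Run (2) on $\mathcal D_p$ with $w_1=0$ and $\mathcal W=[-B,B]^2$. Let each step size $\eta_t\in[0,\bar\eta]$ and batch size $b_t\ge1$ be any function of the past and of $\mathcal D_p$.*

*With probability at least $1-2p^c$, every convex combination $w$ of the iterates computed within $cp^{-3/2}$ samples satisfies one of the following:*

1. *$\mathcal R_{G_0}(w)\ge c$.*
2. *$\mathcal R_{G_1}(w)\ge c$, and the classifier $\mathbf 1\{w^\top x>0\}$ agrees with the Bayes classifier on all of $G_0$ and disagrees with it on all of $G_1$.*

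*Proof.* We show that $u_t\le1/4$ throughout. Put $\gamma=\beta_1/(1-\beta_1)$, $D=4\bar\eta/(1-\beta_1)$ and $B_0=30D$. Constants depend only on $\bar\eta$ and $\beta_1$, and $p$ is small in terms of them.

Let $\tilde w_t=(\tilde u_t,\tilde r_t)=w_t-\gamma m_{t-1}$. Gradient coordinates are bounded by $4$. So the coordinates of $m_t$, $w_{t+1}-w_t$, $\tilde w_t-w_t$ and $\eta_tg_t$ are bounded by $D$. In a coordinate that is not clipped at step $t$, we have $\tilde w_{t+1}=\tilde w_t-\eta_tg_t$.

In Steps 1 and 2 assume $|u_t|\le27D$, so that Lemma 1 applies and $u$ is not clipped. Put $\nu_t=\eta_t^2\,\mathbb E_t(g_t^r)^2\ge c_1\eta_t^2/b_t$.

**Step 1: noise keeps $r$ away from $\ell$.** Let $\Psi(r)=\min\{(r-\ell)^2,9D^2\}$, and define
$$\Phi_t=\Psi(\tilde r_t)-\frac{(m_{t-1}^r)^2}{2(1-\beta_1)},\qquad U_t=\Psi(\tilde r_{t+1})-\Psi(\tilde r_t)+\tfrac12(m_{t-1}^r)^2-\tfrac12(\eta_tg_t^r)^2.$$
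At all times $|\Phi_t|\le C$. Convexity of the square, applied to the recursion for $m_t$, gives $\Phi_{t+1}-\Phi_t\ge U_t$.

If $r$ is clipped, both values of $\Psi$ in $U_t$ equal $9D^2$. Hence $|\Psi(\tilde r_{t+1})-\Psi(\tilde r_t)|\le6D\eta_t|g_t^r|$ in every case. It follows that $|U_t|\le C$ and $\operatorname{Var}_tU_t\le C\nu_t$. We claim that
$$\mathbb E_tU_t\ge\tfrac12\nu_t-C\eta_t(\omega_t+p).\tag{4}$$
If $\omega_t=1$, this follows from $U_t\ge-C\eta_t$ and $\nu_t\le C\eta_t$. Otherwise $r$ is not clipped, and $\tilde r_t,\tilde r_{t+1}$ lie in the quadratic part of $\Psi$. Then
$$\begin{aligned}\mathbb E_t\Psi(\tilde r_{t+1})-\Psi(\tilde r_t)&=\nu_t-2\eta_t(r_t-\ell-\gamma m^r_{t-1})\,\partial_r\mathcal L\\&\ge\nu_t-2\eta_t\sqrt{\omega_t}\,|\partial_r\mathcal L|-\tfrac12(m^r_{t-1})^2-2\gamma^2\eta_t^2(\partial_r\mathcal L)^2,\end{aligned}$$
and Lemma 1 gives (4).

**Step 2: each sample yields progress $O(p^{3/2})$.** For a small constant $c_2>0$, put
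$$Z_t=\tilde u_t-c_2\sqrt p\,\Phi_t,\qquad W_t=-\eta_tg^u_t-c_2\sqrt p\,U_t.$$
Then $Z_{t+1}-Z_t\le W_t$. Choose $c_2$ so that the term $c_1\sqrt p\,\omega_t$ of Lemma 1 absorbs the contribution of $\omega_t$ from (4). This gives
$$\mathbb E_tW_t\le Cp\eta_t-\tfrac{c_2}2\sqrt p\,\nu_t,\qquad\operatorname{Var}_tW_t\le Cp\nu_t,\qquad|W_t-\mathbb E_tW_t|\le3D.$$
Take $\lambda=\log(1/p)/(12D)$, so that $e^{3D\lambda}=p^{-1/4}$. Since $e^x\le1+x+x^2e^{|x|}$,
$$\log\mathbb E_te^{\lambda W_t}\le\lambda\mathbb E_tW_t+C\lambda^2p^{3/4}\nu_t\le\lambda\Big(Cp\eta_t-\frac{c_1c_2\sqrt p}4\,\frac{\eta_t^2}{b_t}\Big)\le\lambda C_1p^{3/2}b_t.\tag{5}$$
The last inequality maximizes over $\eta_t$. We take $C_1\ge1$.

**Step 3: stopping.** Let $N=p^{-3/2}/(16C_1)$ and $N_t=b_1+\dots+b_t$. Call step $t$ *active* if $N_t\le N$ and $\tilde u_1,\dots,\tilde u_t\le1/4$. This is determined before batch $t$ is drawn, and at most $N$ steps are active.

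At an active step, $u_t\le D+1/4$. If $u_t\ge-27D$, then (5) applies. Otherwise $Z_{t+1}\le-24D$, so $e^{\lambda Z_{t+1}}\le p^2$. Thus
$$S_t=\exp\big(\lambda Z_t-\lambda C_1p^{3/2}N_{t-1}\big)$$
satisfies $\mathbb E_tS_{t+1}\le S_t+p^2$ at active steps. Also $S_1\le1$. If $\tau$ is the first inactive step, then $\mathbb ES_\tau\le1+Np^2\le2$.

On the event $\tilde u_\tau>1/4$, we have $S_\tau\ge e^{\lambda/8}$. This event therefore has probability at most $2p^{1/(96D)}$. Outside it, every iterate computed within $N$ samples has $\tilde u_t\le1/4$. At an active step, either $u_{t+1}=-B$ or $u_{t+1}=\beta_1u_t+(1-\beta_1)\tilde u_{t+1}$. By induction, all these iterates have $u\le1/4$, and so do their convex combinations.

**Step 4: the classifier.** Suppose $u\le1/4$ and $\mathcal R_{G_0}(w)<c$. The majority logits are $sh_k$, where $h_k=kr+\sqrt p\,\psi_k(u-r)$. For small $c$, (1) forces $|h_k-k\ell|\le0.1$, so the majority receives the Bayes decisions. Since $h_1+\psi_1h_2=(1+2\psi_1)r$, we also get $|r-\ell|\le0.1$. The minority logit $sk(2u-r)$ then has sign $-s$, and (1) gives $\mathcal R_{G_1}(w)\ge1/8$. ∎

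Inequality (5) shows why tuning fails. A step gains order $p\eta$ from the minority's signal and loses order $\sqrt p\,\eta^2/b$ to the majority's noise. The best net gain is of order $p^{3/2}$ per sample, whatever the batch size. The theorem covers warm-up, decay, growing batches, validation-based schedules and early stopping, with or without projection.

### 3.3 Group fairness analysis

We now turn to adaptive methods on general populations.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds under Assumption 1. Let $n\ge2$ be even, $\delta\in(0,1)$, and*
$$Q=\frac{2dM\kappa b\log(4n/\delta)}{1-\beta_1}.$$
*Run (3) from any $w_1\in\mathcal W$ with batch size $b$ and $\eta=\alpha/\sqrt n$, where $0<\alpha\le Q^{-C}$. Fix $T\ge2n$, and let $\bar w$ be the mean of $w_{T-n/2+1},\dots,w_T$. With probability at least $1-\delta$, simultaneously for all groups $G$,*
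$$\mathcal R_G(w_{T+1})\le\frac{Q^C}{\alpha\sqrt{p_Gn}},\qquad\mathcal R_G(\bar w)\le\frac{Q^C}{\alpha^2p_Gn}.$$

Below, $X\lesssim Y$ means $X\le Q^{C'}Y$ for an absolute constant $C'$, so hidden factors never depend on $\alpha$. We write $\asymp$ for two-sided bounds, in the semidefinite order for matrices. "With high probability" refers to one event of probability at least $1-\delta$, on which all our uses of the inequalities (F1) and (F2) of Appendix B succeed.

Relabel time so that the last $n$ steps are $1,\dots,n$. Put
$$\Lambda=\mathcal P(\Sigma)+I/n,\qquad H=\nabla^2\mathcal L(w^*),\qquad K=H+I/n,$$
$$A_t=\eta J_t^{-1},\qquad\Delta_t=J_t-J_{t-1},\qquad\xi_t=\nabla\mathcal L(w_t)-g_t,\qquad\gamma=\frac{\beta_1}{1-\beta_1}.$$
We have $I/n\preceq\Lambda\preceq2I$. Since $\alpha$ is small, $\|A_t\|\le\alpha/(1-\beta_1)\le1/(6M^2)$ always.

**Lemma 2.** *We have $|g_t|\le M$, $\ \Sigma/(bM)\preceq\mathbb E_tg_tg_t^\top\preceq M^2\Sigma$, $\ \nabla^2\mathcal L\preceq2M^2\Sigma$ on $\mathcal W$, and $K\asymp\Lambda$. For $w=w^*+h\in\mathcal W$,*
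$$(\mathbb ER_w^2)^{1/2}+\|\nabla\mathcal L(w)-Hh\|_{\Lambda^{-1}}\lesssim\|h\|^2_{\Lambda^{1/2}},\qquad\mathbb ER_w\lesssim\|h\|_\Lambda^2.\tag{6}$$

*Proof.* See Appendix B.

Inequality (6) explains the role of the square root in RMSProp. The norm defined by $\Lambda^{1/2}$ controls the second moment of individual excess losses. By the next lemma, it is also the norm in which the algorithm works.

**Lemma 3.** *For an absolute constant $C_0$, the events $\mathcal G_t=\{Q^{-C_0}\Lambda\preceq J_t^2\preceq Q^{C_0}\Lambda\}$, $0\le t\le n$, hold with high probability. The variables $\rho_t=(1+\|g_t\|^2_{\Lambda^{-1}})/n$ always satisfy $\mathbb E_t\rho_t\lesssim1/n$. With high probability,*
$$\sum_{t=1}^n\rho_t\lesssim1,\qquad\|\Delta_t\Lambda^{-1/2}\|\lesssim\rho_t,\qquad\|\Delta_t\|\lesssim n^{-1/2}\qquad(1\le t\le n).$$

*Proof.* See Appendix C.

The main difficulty is that each noise term $\xi_s$ affects all later preconditioners. We therefore propagate $\xi_s$ with the preconditioner frozen just before its arrival. For $1\le s<t\le n+1$, define
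$$\theta_{s,t}=(I-KA_{s-1})^{t-s-1}\xi_s\mathbf 1_{\mathcal G_{s-1}}.$$
For $1\le t\le n+1$, define
$$\theta_t=\sum_{s=1}^{t-1}\theta_{s,t},\qquad\hat z_t=\sum_{s=1}^{t-1}A_{s-1}\theta_{s,t},\qquad q_t=\theta_t+\gamma m_{t-1},\qquad z_t=A_{t-1}q_t.$$
All of these are known before batch $t$ is drawn. On $\mathcal G_{t-1}$,
$$\theta_{t+1}=\theta_t+\xi_t-K\hat z_t.\tag{7}$$

**Lemma 4.** *With high probability,*
$$\max_{t\le n+1}\|z_t\|^2_{\Lambda^{1/2}}\lesssim\eta,\qquad\sum_{t=1}^n\|z_t-\hat z_t\|_\Lambda^2\lesssim1,\qquad\Big\|\sum_{t=n/2+1}^nz_t\Big\|_\Lambda\lesssim\sqrt n.$$

*Proof.* See Appendix D.

*Proof of Theorem 2.* We work on the high-probability event. Lemma 4 gives $|z_t|^2\lesssim\eta\sqrt n=\alpha$. So for small $\alpha$ we have $|z_t|\le1/M$, and $w^*+z_t\in\mathcal W$. Define
$$e_t=w_t-w^*-z_t,\qquad Y_t=\eta^{-1}\|e_t\|^2_{J_{t-1}}.$$
Note that $|e_t|\le2M$.

**Step 1: removing noise and momentum.** The momentum recursion gives $\gamma(m_t-m_{t-1})=g_t-m_t$. Together with (7), this yields
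$$q_{t+1}-q_t=h_t-m_t,\qquad\text{where }h_t=\nabla\mathcal L(w_t)-K\hat z_t.$$
Since $(A_{t-1}-A_t)q_t=J_t^{-1}\Delta_tz_t$, we obtain
$$(w_t-A_tm_t)-(w^*+z_{t+1})=e_t-A_th_t+J_t^{-1}\Delta_tz_t.$$
Projection does not increase the $J_t$-distance to $w^*+z_{t+1}\in\mathcal W$. Expanding the square gives
$$Y_{t+1}\le Y_t-2e_t^\top h_t+\eta^{-1}e_t^\top\Delta_t(e_t+2z_t)+\|A_th_t-J_t^{-1}\Delta_tz_t\|^2_{A_t^{-1}}.\tag{8}$$

Let $H_t$ be the mean Hessian on the segment from $w^*+z_t$ to $w_t$. Then $h_t=H_te_t+\zeta_t$, where
$$\zeta_t=[\nabla\mathcal L(w^*+z_t)-Hz_t]+K(z_t-\hat z_t)-z_t/n.$$
By (6) and Lemma 4, $\sum_t\|\zeta_t\|^2_{\Lambda^{-1}}\lesssim n\eta^2+1\lesssim1$.

**Step 2: an energy inequality.** The symmetric matrix $\Lambda^{-1/4}\Delta_t\Lambda^{-1/4}$ is similar to $\Delta_t\Lambda^{-1/2}$, so its norm is $\lesssim\rho_t$. Operator monotonicity of the square root gives $J_t\asymp\Lambda^{1/2}$. Hence
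$$\|J_t^{-1}\Delta_tz_t\|^2_{A_t^{-1}}\lesssim\eta^{-1}\rho_t^2\|z_t\|^2_{\Lambda^{1/2}}\lesssim\rho_t^2.$$
Because $\|A_t\|\|H_t\|\le1/3$, the last term of (8) exceeds $e_t^\top H_te_t$ by $\lesssim\|\zeta_t\|^2_{\Lambda^{-1}}+\rho_t^2$.

By Lemma 3, the term $\eta^{-1}e_t^\top\Delta_t(e_t+2z_t)$ is $\lesssim\eta^{-1}|\Delta_te_t|\lesssim X_t/\alpha$, where
$$X_t=\min\{1,\sqrt n\,\rho_t\|e_t\|_\Lambda\}.$$
With $\mu=1/(M\kappa)$, Assumption 1(c) gives $e_t^\top H_te_t\ge\mu\|e_t\|_\Lambda^2-|e_t|^2/n$. Also $-2e_t^\top\zeta_t\le\frac\mu2\|e_t\|^2_\Lambda+\frac2\mu\|\zeta_t\|^2_{\Lambda^{-1}}$. Therefore
$$Y_{t+1}-Y_t+\tfrac\mu2\|e_t\|_\Lambda^2\lesssim\tfrac1n+\|\zeta_t\|^2_{\Lambda^{-1}}+\rho_t^2+X_t/\alpha.\tag{9}$$

Let $S_s=\sum_{t=s}^n\|e_t\|^2_\Lambda$. The vector $e_t$ is defined on the whole probability space and is known before batch $t$. So $\mathbb E_tX_t\lesssim\|e_t\|_\Lambda/\sqrt n$. By (F2) and Cauchy–Schwarz, $\sum_{t=s}^nX_t\lesssim1+\sqrt{S_s}$ for all $s$. Sum (9), and absorb the term $\sqrt{S_s}/\alpha$ by Young's inequality. This gives
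$$Y_{n+1}+S_s\lesssim Y_s+\alpha^{-2}.$$
Moreover $Y_s\lesssim\eta^{-1}|e_s|\,\|e_s\|_\Lambda\lesssim\eta^{-1}\|e_s\|_\Lambda$. So for some $Q_1\lesssim1$,
$$Y_{n+1}+S_s\le Q_1\big(\eta^{-1}\|e_s\|_\Lambda+\alpha^{-2}\big)\qquad(1\le s\le n).\tag{10}$$

**Step 3: forgetting the initial point.** Suppose $S_{n/2+1}>2Q_1\alpha^{-2}$. For $s\le n/2$, inequality (10) then gives $\|e_s\|_\Lambda\ge\eta S_s/(2Q_1)$. Hence
$$\frac1{S_{s+1}}-\frac1{S_s}\ge\frac{\|e_s\|_\Lambda^2}{S_s^2}\ge\frac{\eta^2}{4Q_1^2}.$$
Summing gives $S_{n/2+1}\le8Q_1^2\alpha^{-2}$. So $S_{n/2+1}\lesssim\alpha^{-2}$ in every case.

Some $s>n/2$ therefore has $\|e_s\|_\Lambda\lesssim1/(\alpha\sqrt n)$. At this $s$, inequality (10) gives $Y_{n+1}\lesssim\alpha^{-2}$. Adding back $z_t$ with Lemma 4, and using Jensen's inequality for the average,
$$\|w_{n+1}-w^*\|^2_{\Lambda^{1/2}}\lesssim\frac1{\alpha\sqrt n},\qquad\|\bar w-w^*\|^2_\Lambda\lesssim\frac1{\alpha^2n}.$$
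Every group satisfies $\mathcal R_G(w)\le(\mathbb ER_w^2/p_G)^{1/2}$ and $\mathcal R_G(w)\le\mathbb ER_w/p_G$. Inequality (6) completes the proof. ∎

Both bounds depend on a group only through $p_Gn$, which is proportional to the expected number of its examples in the optimizer's memory. The group may even be chosen after inspecting the trained model. The last-iterate bound is stronger than an accuracy guarantee: population excess loss $n^{-1/2}$ alone would give only $1/(p_G\sqrt n)$. Since $\|A_t\|\le1$, the adaptive methods also respect the step-size cap imposed on SGD in Theorem 1.

The next theorem completes Table 1.

**Theorem 3.**

1. *Under Assumption 1, run SGD for $n$ steps with batch size $1$, $\beta_1=0$ and $\eta_t=n^{-1/3}$. With probability at least $1-\delta$, the mean $\bar w$ of $w_1,\dots,w_n$ satisfies $\mathcal R_G(\bar w)\lesssim1/(p_Gn^{2/3})$ for all $G$. Here $Q$ is taken with $\kappa=1$.*
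2. *For small $p$ and $\varepsilon$, SGD as in Theorem 1 needs $\Omega((p\varepsilon)^{-3/2})$ samples in the worst case to achieve $\max_{p_G\ge p}\mathcal R_G\le\varepsilon$ with probability $2/3$.*
3. *For the same goal, every method needs $\Omega((p\varepsilon)^{-1})$ samples, even if it observes group membership.*

*Proof.* See Appendix E.

## 4 Consequences for fairness metrics

**General populations.** Consider the classifier that predicts $1$ with probability $\sigma(f_w(x))$. By (1), its positive rate on any event $G$ is within $\sqrt{\mathcal R_G(w)/2}$ of that of $w^*$. Apply this to demographic groups and their intersections with the two labels, and let $p$ be the smallest mass involved. At the last iterate of RMSProp or Adam, the gaps in demographic parity, equal opportunity and equalized odds are then within $\tilde O((pn)^{-1/4})$ of their values at $w^*$.

**Comparison on one population.** On $\mathcal D_p$, the gaps can be computed exactly.

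**Corollary 1.** *Take the setting of Theorem 1 with $B=B_0$, and threshold the logit at zero. With probability tending to $1$ as $p\to0$, the absolute differences between the groups are those in Table 2.*

**Table 2.** Fairness gaps on $\mathcal D_p$. Lower is fairer.

| Model | True positive rate | False positive rate | Positive rate |
|---|---|---|---|
| RMSProp or Adam, last iterate after $\tilde O(1/p)$ samples | $0$ | $0$ | $0$ |
| Any SGD output with $\mathcal R_{G_0}<c$, within $cp^{-3/2}$ samples | $59/73$ | $19/47$ | $1/3$ |

*Proof.* We have $\mathbb Ex_1^2\ge10p$, $\mathbb Ex_2^2\to5/2$ and $\mathbb Ex_1x_2=-0.52\sqrt p+O(p)$. So $\kappa=2$ is valid for small $p$, and $M$ is independent of $p$.

Each of the eight values of $x$ has mass at least $p/6$. Take $\delta=p$, $\alpha=Q^{-C}$ and a suitable $n=\tilde O(1/p)$ in Theorem 2. Then $R_w(x)<1/8$ at all eight values. Since $|\sigma(w^{*\top}x)-1/2|\ge1/4$, inequality (1) shows that the classifier equals the Bayes classifier.

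For SGD, case 2 of Theorem 1 applies. The pairs $(s,y)=(1,1),(-1,1),(1,0),(-1,0)$ have probabilities $66,7,14,33$ divided by $120$. The three rates are thus $66/73,\ 14/47,\ 2/3$ on $G_0$ and $7/73,\ 33/47,\ 1/3$ on $G_1$. ∎

The two classifiers differ in overall accuracy by at most $p$. This matches the pattern reported in [1]: similar accuracy, different fairness, and an advantage that grows with imbalance.

**Dependence on coordinates.** The factor $\kappa$ cannot be removed from Theorem 2. Let $x=(1,-1)$ on a minority of mass $p$ and $x=(1,1)$ otherwise, so that $\kappa=1/(2p)$. Let $w^*=(1,0)$, and let $\mathcal W$ be the disc of radius $2$ around the origin. Run diagonal RMSProp from $0$ for $2n$ steps with $b=1$ and $\eta\le n^{-1/2}$.

Both gradient coordinates have the same magnitude, which is bounded below. So $V_t=v_tI$ with $v_t\ge ct/n$, and the projection only shrinks $w$. The absolute minority logit can increase only on minority samples, and by at most $C/\sqrt t$. Its final expectation is therefore $O(p\sqrt n)$, while the true logit is $1$. With this tuning, RMSProp needs $n=\Omega(p^{-2})$. Rotating the features by $45^\circ$, or using the full-matrix method, gives $\kappa=1$ and restores $\tilde O(1/p)$.

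## 5 Conclusion

In the models studied here, SGD needs $\tilde\Theta(p^{-3/2})$ samples to learn every group of mass $p$. RMSProp and Adam need $\tilde\Theta(1/p)$, and access to group labels cannot improve that order. The difference arises because SGD converts the majority's gradient noise into a bias against the minority.

The results have limits. Theorem 2 assumes a well-specified model, a projection and a long memory. Its constants are polynomial in $d$, $M$ and $\kappa$, and we have not optimized them. For networks it is local and needs the identifiability condition of Section 3.1, so global training of overparameterized networks remains open. Theorem 1 is a worst-case statement as $p\to0$. It does not cover unbounded steps, momentum tending to $1$ with $p$, or step sizes that depend on the current batch.

## Appendix

### A Proof of Lemma 1

Replacing $(x,y)$ by $(-x,1-y)$ leaves the gradient unchanged, so we may take $s=1$. Let $|u|\le U$ and $h_k=kr+\sqrt p\,\psi_k(u-r)$. For small $p$, every point between $kr$ and $h_k$ has absolute value at least $|r|/2-1$. Since $\sigma'(h)\le e^{-|h|}$,
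$$|\sigma(h_k)-\sigma(kr)|\le\sqrt p\,(U+|r|)e^{1-|r|/2}\le C\sqrt p.$$
The minority contributes $O(p)$ to the gradient, and $|\sigma(kr)-\sigma(k\ell)|\le\sqrt\omega$. This proves the bound on $\partial_r\mathcal L$. It also gives
$$\partial_u\mathcal L=\tfrac12\sqrt p\sum_{k=1}^2\psi_k\big(\sigma(kr)-\sigma(k\ell)\big)+O(p).$$
Put $q=\sigma(r)$. Then $\sigma(2r)=q^2/(q^2+(1-q)^2)$, and the sum equals
$$\frac{24}{25}\Big(q-\frac34\Big)+\frac9{10}-\frac{q^2}{q^2+(1-q)^2}=\frac{(48q+8)(q-3/4)^2}{25\,(q^2+(1-q)^2)}\ge\frac8{25}\Big(q-\frac34\Big)^2.$$
The right side is at least a constant times $\omega$, which proves the bound on $\partial_u\mathcal L$.

Finally, $\operatorname{Var}g^u\le\mathbb Ex_1^2/b\le17p/b$ and $\operatorname{Var}g^r\ge\mathbb E[\operatorname{Var}(y\mid x)x_2^2]/b\ge c_1/b$. ∎

### B Concentration inequalities and proof of Lemma 2

Each of the following holds with probability at least $1-\delta'$.

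**(F1)** Let $X_s\in\mathbb R^k$ be martingale differences with $|X_s|\le a$ and $\sum_s\mathbb E_s|X_s|^2\le v$ almost surely. Then
$$\Big|\sum_sX_s\Big|\le2\sqrt k\,(\sqrt v+a)\log(2k/\delta').$$
This is Freedman's inequality [23] applied to each coordinate.

**(F2)** Let $X_1,\dots,X_n\in[0,1]$ be adapted. Then, for all $s$,
$$\sum_{t=s}^nX_t\le2\sum_{t=s}^n\mathbb E_tX_t+\log(n/\delta').$$
Indeed, $e^x\le1+2x$ on $[0,1]$, so $\exp\sum_t(X_t-2\mathbb E_tX_t)$ is a supermartingale. Markov's inequality and a union bound give the claim.

We use these facts $O(n^2)$ times, with $\delta'$ a small multiple of $\delta/n^2$. All resulting logarithms are $\lesssim1$.

*Proof of Lemma 2.* A single-sample gradient is $(\sigma(f_w)-y)\nabla f_w$. Assumption 1(b) and Jensen's inequality give the upper bounds on $g_t$. Conditioning on $x$ gives
$$\mathbb E_tg_tg_t^\top\succeq\operatorname{Cov}_tg_t\succeq F(w_t)/b\succeq\Sigma/(bM).$$
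By the chain rule, the second and third derivatives of a single-sample loss satisfy the bound in Assumption 1(b) with constants $2M^2$ and $5M^3$. So $\nabla^2\mathcal L\preceq2M^2\Sigma$. Since $\Sigma/d\preceq\mathcal P(\Sigma)\preceq\kappa\Sigma$, we get $K\asymp\Lambda$.

Next, $hh^\top\preceq\|h\|^2_{\Lambda^{1/2}}\Lambda^{-1/2}$. By Cauchy–Schwarz and $\operatorname{tr}\Gamma\le1$,
$$\|h\|_\Gamma^2\le\|h\|^2_{\Lambda^{1/2}}\operatorname{tr}(\Gamma\Lambda^{-1/2})\le\|h\|^2_{\Lambda^{1/2}}\sqrt{\operatorname{tr}(\Gamma\Lambda^{-1})}.$$
Also $\operatorname{tr}(\Sigma\Lambda^{-1})=\operatorname{tr}(\mathcal P(\Sigma)\Lambda^{-1})\le d$. Therefore
$$(\mathbb E\|h\|_\Gamma^4)^{1/2}\le\sqrt d\,\|h\|^2_{\Lambda^{1/2}}.$$
Inequality (1) gives $R_w(x)\le M^2\|h\|^2_{\Gamma(x)}$, which proves both bounds on $R_w$. Finally, $\nabla\mathcal L(w^*)=0$, so Taylor's theorem gives, for every $e$,
$$|e^\top(\nabla\mathcal L(w)-Hh)|\le\tfrac52M^3\,\mathbb E\big[\|e\|_\Gamma\|h\|_\Gamma^2\big]\lesssim\|e\|_\Lambda\|h\|^2_{\Lambda^{1/2}}.\qquad∎$$

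### C Proof of Lemma 3

**Size of the preconditioner.** In this paragraph we use the original time index, so $t\ge n$. For $\lambda\ge1$, put $\Lambda_\lambda=\mathcal P(\Sigma)+\lambda I/n$ and
$$X_s=n^{-1}\beta_2^{t-s}\Lambda_\lambda^{-1/2}\mathcal P(g_sg_s^\top)\Lambda_\lambda^{-1/2}\qquad(1\le s\le t).$$
Then $\|X_s\|_F\le\operatorname{tr}X_s\le M^2/\lambda$ and $\sum_s\mathbb E_s\|X_s\|_F^2\le M^4d/\lambda$. By (F1), a suitable $\lambda\lesssim1$ makes
$$\Big\|\sum_s(X_s-\mathbb E_sX_s)\Big\|\le\frac1{4bM}.$$
The weights $n^{-1}\beta_2^{t-s}$ sum to a number in $[1/2,1]$. Lemma 2 now gives
$$\frac{\Lambda_\lambda}{4bM}\preceq V_t+\frac\lambda nI\preceq(M^2+1)\Lambda_\lambda.$$
Since $\lambda\lesssim1$ and $1-\beta_1\le\chi_t\le\sqrt2$, we obtain $J_t^2\asymp\Lambda$.

**Variation of the preconditioner.** Lemma 2 gives $\rho_t\le2M^2$ and $\mathbb E_t\rho_t\le2M^2d/n$. So (F2) gives $\sum_t\rho_t\lesssim1$.

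After the first $n$ original steps, $|\chi_t-\chi_{t-1}|\lesssim1/n$. Hence the matrix
$$\Omega=J_t^2-J_{t-1}^2=\frac{\chi_t^2}n\big(\mathcal P(g_tg_t^\top)-V_{t-1}\big)+(\chi_t^2-\chi_{t-1}^2)(V_{t-1}+I/n)$$
satisfies $\|\Omega\|_F\lesssim1/n$ and $\|\Lambda^{-1/2}\Omega\Lambda^{-1/2}\|_F\lesssim\rho_t$.

We have $J_t\Delta_t+\Delta_tJ_{t-1}=\Omega$. Use an orthonormal eigenbasis of $J_t$ on the left and one of $J_{t-1}$ on the right, with eigenvalues $a_i$ and $a'_j$. In these bases, $(\Delta_t)_{ij}=\Omega_{ij}/(a_i+a'_j)$. Thus
$$\|\Delta_t\|_F\le\|J_t^{-1}\|\,\|\Omega\|_F\lesssim n^{-1/2},\qquad\|\Delta_tJ_{t-1}^{-1}\|_F\le\|J_t^{-1}\Omega J_{t-1}^{-1}\|_F\lesssim\rho_t.$$
The bound $\|J_{t-1}\Lambda^{-1/2}\|\lesssim1$ finishes the proof. ∎

### D Proof of Lemma 4

**Frozen dynamics.** For $j=0,1,2$, define the deterministic norms $|v|_j^2=\eta^jv^\top\Lambda^{j/2-1}v$. Fix $s$, and put $A=A_{s-1}$ and $P=K^{1/2}AK^{1/2}$. Then $0\preceq P\preceq I$, and
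$$K^{-1/2}(I-KA)=(I-P)K^{-1/2}.$$
For $j=0,1,2$, the quantity $|P^{j/2}K^{-1/2}v|^2$ equals $v^\top K^{-1}v$, $v^\top Av$ and $v^\top AKAv$, respectively. On $\mathcal G_{s-1}$ it is therefore $\asymp|v|_j^2$.

For $x\in[0,1]$ and $k\ge1$, we have $x^j(1-x)^{2(k-1)}\le\min\{x^j,k^{-j}\}$. Hence, on the whole probability space,
$$|\theta_{s,t}|_j^2\lesssim\min\big\{|\xi_s|_j^2,\ (t-s)^{-j}|\xi_s|_0^2\big\}.$$
Lemma 2 gives $|\xi_s|_j^2\lesssim\eta^jn^{1-j/2}\le n^{1-j}$ and $\mathbb E_s|\xi_s|_0^2\lesssim1$.

For fixed $t$, the vectors $\theta_{s,t}$ are martingale differences in $s$. Write $\Theta_{i,t}=\sum_{s=1}^i\theta_{s,t}$. Applying (F1) in each of the three norms gives, for all $1\le i<t\le n+1$,
$$|\theta_t|_0\lesssim\sqrt n,\qquad|\theta_t|_1\lesssim1,\qquad\eta|\Theta_{i,t}|\lesssim(t-i)^{-1/2}.\tag{11}$$
Here the variance sums are $\lesssim n$, $\lesssim\sum_{k\le n}k^{-1}$ and $\lesssim\sum_{k\ge t-i}k^{-2}$. The increments are $\lesssim\sqrt n$, $\lesssim1$ and $\lesssim n^{-1/2}\le(t-i)^{-1/2}$.

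**The three bounds.** Since $|m_{t-1}|\le M$, we have $|m_{t-1}|_1\le M$. Thus
$$\|z_t\|^2_{\Lambda^{1/2}}\lesssim\|z_t\|^2_{J_{t-1}}=\eta\,q_t^\top A_{t-1}q_t\lesssim\eta|q_t|_1^2\lesssim\eta.$$

For the second bound, summation by parts gives
$$z_t-\hat z_t=\gamma A_{t-1}m_{t-1}+\sum_{i=1}^{t-1}(A_i-A_{i-1})\Theta_{i,t}.$$
Since $A_i-A_{i-1}=-\eta J_i^{-1}\Delta_iJ_{i-1}^{-1}$, Lemma 3 gives $\|\Lambda^{1/2}(A_i-A_{i-1})\|\lesssim\eta\rho_i$. By (11),
$$\|z_t-\hat z_t\|_\Lambda\lesssim\eta+\sum_{i=1}^{t-1}\rho_i(t-i)^{-1/2}.$$
Young's convolution inequality then yields
$$\sum_{t=1}^n\|z_t-\hat z_t\|_\Lambda^2\lesssim n\eta^2+\Big(\sum_i\rho_i\Big)^2\sum_{k\le n}\frac1k\lesssim1.$$

For the third bound, sum (7) over $n/2<t\le n$:
$$K\sum_t\hat z_t=\sum_t\xi_t+\theta_{n/2+1}-\theta_{n+1}.$$
By (F1) and (11), the right side has $|\cdot|_0$-norm $\lesssim\sqrt n$. Since $K\asymp\Lambda$, this gives $\|\sum_t\hat z_t\|_\Lambda\lesssim\sqrt n$. The second bound and Cauchy–Schwarz let us replace $\hat z_t$ by $z_t$. ∎

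### E Proof of Theorem 3

**Part 1.** Take $\Lambda=\Sigma+I/n$ and $\eta=n^{-1/3}$. We may assume that $n$ exceeds a suitable fixed power of $Q$. Otherwise the claim follows from $R_w\le M^4$.

Define $\theta_1=0$, $\theta_{t+1}=(I-\eta K)\theta_t+\xi_t$ and $z_t=\eta\theta_t$. Apply the frozen estimates of Appendix D with $A=\eta I$ and $j=0,1$. The norms $\|v\|_{K^{-1}}$ and $\sqrt\eta\,|v|$ are already deterministic, and the increments are again $\lesssim\sqrt n$ and $\lesssim1$. So (F1) gives $\|\theta_t\|_{K^{-1}}\lesssim\sqrt n$ and $|z_t|^2\lesssim\eta$. In particular, $w^*+z_t\in\mathcal W$.

With $e_t=w_t-w^*-z_t$ and $H_t$ as before, we have $|e_{t+1}|\le|e_t-\eta(H_te_t+\zeta_t)|$, where
$$\zeta_t=\nabla\mathcal L(w^*+z_t)-Hz_t-z_t/n.$$
By (6), $\|\zeta_t\|^2_{\Lambda^{-1}}\lesssim\eta^2+1/n$. The derivation of (9), now with $\Delta_t=0$ and $\mu=1/M$, gives
$$\eta^{-1}\big(|e_{t+1}|^2-|e_t|^2\big)+\tfrac\mu2\|e_t\|_\Lambda^2\lesssim\eta^2+1/n.$$
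Also $K\sum_{t\le n}z_t=\sum_{t\le n}\xi_t-\theta_{n+1}$, so $\|\sum_tz_t\|_\Lambda\lesssim\sqrt n$. Summing and using Jensen's inequality,
$$\|\bar w-w^*\|_\Lambda^2\lesssim\frac1{\eta n}+\eta^2+\frac1n\lesssim n^{-2/3}.$$
Now apply (6).

**Part 2.** Apply Theorem 1 to $\mathcal D_{p'}$ with $p'=2p\varepsilon/c\le p$. Enlarge $G_1$ to a group of mass $p$ by adding randomly chosen members of $G_0$. In case 1 of that theorem, $G_0$ has excess loss at least $c>\varepsilon$. In case 2, the enlarged group has excess loss at least $cp'/p=2\varepsilon$.

**Part 3.** Take one-dimensional logistic regression with $x=\mathbf 1_G$, $p_G=p$ and $w^*=\pm C\sqrt\varepsilon$. For a large constant $C$ and small $\varepsilon$, inequality (1) shows that no prediction has $\mathcal R_G\le\varepsilon$ under both signs. One sample has Kullback–Leibler divergence $O(p\varepsilon)$ between the two models. By Pinsker's inequality, distinguishing them with probability $2/3$ requires $\Omega(1/(p\varepsilon))$ samples. ∎
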